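# Testing on the Training Set: A PAC-Bayesian Bernstein Bound for Model Averaging under Bounded Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning algorithm trained on $m$ examples can be given a performance guarantee by testing it on $k$ more. The guarantee exceeds the algorithm's expected loss $R$ by an amount of order $k^{-1/2}$. This paper shows that, for i.i.d. examples and an $\eta$-exp-concave loss in $[0,1]$ with $\eta\le1$, model averaging lets the training examples count as test examples. For every algorithm, every $m$ and $k$, and every $\delta\le 1/e$, we construct an average of the algorithm's outputs on subsamples and a bound on its loss. The bound holds with probability $1-\delta$ under every distribution. If the variance of the algorithm's loss is at most a tuning parameter $\sigma_0^2$, the expected value of the bound is at most

$$R+\sqrt{\frac{2\sigma_0^2\ln(1/\delta)}{m}}+O\!\left(\frac{\ln(1/\delta)}{\eta k}\right).$$

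Nothing is assumed about the algorithm's complexity, stability, or behavior at other sample sizes. The bound extends to a PAC-Bayesian theorem with a prior over learning algorithms. For small $\delta$ and $\ln(1/\delta)\le k\le m$, the last term has the optimal order for square loss, while stochastic model selection must pay order $\sqrt{\ln(1/\delta)/k}$ in the worst case. The construction is explicit but takes exponential time.

**Keywords:** PAC-Bayesian Learning, Model Averaging, Test Set Bound, Gibbs Distribution, Bagging.

## 1 Introduction

One aim of PAC-Bayesian learning is to return a predictor together with a guarantee on its loss. The guarantee should be computed from the sample and should hold whatever the data distribution. It should also be close to the loss that a good learning algorithm actually achieves. Bounds based on description length or on divergence from a prior meet the first two requirements but can miss the third by a wide margin.

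The standard remedy is a test set. Train any algorithm on $m$ examples, obtaining a concept $c$, and measure its average loss $\hat l(c)$ on $k$ further examples. For losses in $[0,1]$, with probability at least $1-\delta$,

$$l(c)\le \hat l(c)+\sqrt{\frac{\ln(1/\delta)}{2k}}. \tag{1}$$

There is no complexity term in (1), but the $m$ training examples contribute nothing to its precision. By contrast, McAllester's bound [14] uses the same $m$ examples to select a posterior $Q$ and to certify it. Up to lower order terms it charges

$$\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{2m}}, \tag{2}$$

where $P$ is a prior over fixed concepts.

This paper combines the two. The prior may range over learning algorithms, each trained on $m$ examples, and (2) keeps its denominator $m$. The extra examples enter only through a remainder proportional to $1/k$. For a single algorithm the divergence term is zero.

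The output is a model average of the concepts that the algorithm returns on subsamples. McAllester asked whether model averaging admits better guarantees than stochastic model selection, with smoothed language models as a leading example [14]. We give an affirmative answer for guarantees computed from the sample, under bounded log loss, square loss, and other bounded exp-concave losses. Both averaging and curvature are needed. In the worst case, stochastic selection cannot improve on the order of (1), and under plain 0-1 loss no method can.

The main idea is to hide test examples among the training examples. We select a few fresh examples, with a slight preference for those on which the trained predictor does badly, and shuffle them into the training set. We then try to identify them again. The probability assigned to the correct identification yields a valid bound. The bound is tight when the shuffled sample looks i.i.d. and the identification is nearly Bayes-optimal. We show that whatever is lost on either count is regained by model averaging.

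Section 2 states the results and section 3 compares them with earlier work. Sections 4 through 6 contain the proofs.

## 2 Summary of the Main Results

Instances are drawn independently from an unknown distribution $D$ on a measurable space $\mathcal X$. A concept $c$ has loss $l(c,x)\in[0,1]$ on instance $x$, and $l(c)=E_{x\sim D}\,l(c,x)$. A learning algorithm is any map $A$ from $\mathcal X^m$ to concepts for which $l(A(S),x)$ is measurable in $(S,x)$. Define

$$R=E_{S\sim D^m}\,l(A(S)),\qquad \sigma^2=E_{S\sim D^m}\operatorname{Var}_{x\sim D}\,l(A(S),x).$$

Both quantities depend on $D$, and $\sigma\le1/2$ always holds. We write $L=\ln(1/\delta)$. As in [14], $\forall^\delta$ means "with probability at least $1-\delta$", here including any internal randomization.

Stochastic model selection from a distribution $Q$ has loss $l(Q)=E_{c\sim Q}\,l(c)$. We measure model averaging by the mix loss [19]. For $0<\eta\le1$ put

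$$l_\eta(Q,x)=-\frac1\eta\ln E_{c\sim Q}\,e^{-\eta l(c,x)},\qquad l_\eta(Q)=E_{x\sim D}\,l_\eta(Q,x).$$

This is convex in $Q$. A loss is $\eta$-exp-concave if $e^{-\eta l(c,x)}$ is concave in $c$. In that case the average concept $E_{c\sim Q}\,c$ has loss at most $l_\eta(Q)$. A bound on the mix loss therefore covers the following predictors.

- For square loss with predictions and labels in $[0,1]$, it covers the mean prediction, with $\eta=1/2$.
- For models whose probabilities are at least $e^{-b}$, where $b\ge1$, and log loss divided by $b$, it covers the mixture model, with $\eta=1$.
- For binary classifiers, it covers a committee of two independent draws from $Q$ that abstains at cost $(1-\eta)/2$ when they disagree. If a fraction $p$ of $Q$ errs on $x$, the committee's loss is $p-\eta p(1-p)\le l_\eta(Q,x)$.

The first result replaces the empirical loss by a statistic $U$ that remains valid after training. Throughout, $C=16000$. No attempt has been made to optimize this constant.

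**Theorem 1** *Let $A$ be any learning algorithm on $m$ examples, and let $1\le\theta\le\eta k/C$. The randomized procedure of section 4 takes $m+k$ examples and returns a number $U\in[-3,7]$ and a distribution $Q$ on the outputs of $A$ on subsamples of size $m$. For every $D$,*

$$E\,e^{\theta(l_\eta(Q)-U)}\le1 \tag{3}$$

*and*

$$E\,U\le R+\frac{\theta\sigma^2}{2m}\left(1+\frac{C\theta}{\eta k}\right)+\frac{C}{\eta k}. \tag{4}$$

The term $\theta\sigma^2/(2m)$ is the one that appears in the proof of Bernstein's inequality for a fixed concept tested on $m$ fresh examples. The procedure uses $A$ as a black box and never runs it at any sample size other than $m$.

Inequality (3) is the input that a PAC-Bayesian argument needs. Let $A_1,A_2,\ldots$ be countably many algorithms with prior $P$, and let $R_i$ and $\sigma_i$ be their parameters. Apply theorem 1 to each of them on the same sample, obtaining $(Q_i,U_i)$. For a posterior $\rho$ on algorithms define

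$$Q_\rho=\sum_i\rho_iQ_i,\qquad B(\rho)=E_{i\sim\rho}\,U_i+\frac{\mathrm{KL}(\rho\|P)+L}{\theta}.$$

**Theorem 2** *Suppose $\eta k\ge C$ and $\delta\le1/e$. Fix $K\ge0$ and $0<\sigma_0\le1/2$, and let $\theta=\min\{\sqrt{2m(K+L)}/\sigma_0,\ \eta k/C\}$. For every $D$,*

$$\forall^\delta\ \ \forall\rho\qquad l_\eta(Q_\rho)\le B(\rho).$$

*The bound is minimized by the Gibbs distribution $\rho^*_i\propto P_ie^{-\theta U_i}$. For every fixed $\rho$ with $\mathrm{KL}(\rho\|P)\le K$ and $E_{i\sim\rho}\,\sigma_i^2\le\sigma_0^2$,*

$$E\,B(\rho^*)\le E_{i\sim\rho}\,R_i+\sqrt{\frac{2\sigma_0^2(K+L)}{m}}+\frac{3C(K+L)}{\eta k}. \tag{5}$$

The parameters $K$ and $\sigma_0$ affect only the size of the bound, not its validity. With $\sigma_0=1/2$ the square root in (5) is (2). With one algorithm and $K=0$ we obtain the formula in the abstract. When $\eta k<C$, that formula is satisfied by the trivial bound $B=1$.

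Suppose, for instance, that $D$ is drawn from a Bayesian prior and $A$ is the corresponding Bayes rule. With $\sigma_0=1/2$, the expected guarantee exceeds the Bayes risk at $m$ examples by at most $\sqrt{L/(2m)}+3CL/(\eta k)$. This holds in any dimension, and the guarantee stays valid if the prior is wrong.

We turn to lower bounds. A *certifying method* maps $m+k$ examples to a possibly randomized predictor $h$ and a number $B$, with $\forall^\delta\ l(h)\le B$ for every $D$. Its *overhead* at $D$, relative to $A$, is

$$E\max\{B,\,l(h)\}-R.$$

The maximum denies credit for false claims. Integrating the tail bound given by (3) shows that it adds at most $\delta/\theta$ to our bound. So for exp-concave losses, model averaging has overhead $O(\sqrt{L/m}+L/(\eta k))$ at every $D$.

**Theorem 3** *There are absolute constants $c,\delta_0>0$ such that the following hold whenever $\delta\le\delta_0$ and $L\le k\le m$.*

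*(a) There is an algorithm for binary classification relative to which every certifying method has overhead at least $c\sqrt{L/k}$ under 0-1 loss, at some $D$. The same holds under square loss for every method that selects stochastically among binary classifiers.*

*(b) There is an algorithm for bounded regression relative to which every certifying method has overhead at least $cL/k$ under square loss, at some $D$.*

Both parts hold however large $m$ is. Part (b) shows that the last term of (5) has the right order for a single algorithm and square loss. Part (a) shows that, without averaging or without curvature, training examples cannot replace test examples in the worst case. We also show in section 6 that the leading constant in (4) cannot be reduced.

## 3 Related Work

Test set bounds are surveyed by Langford [12] and compared with PAC-Bayesian bounds by Foong et al. [7]. Blum, Kalai and Langford [3] show that cross-validation and progressive validation are, in suitable senses, no worse than a test set. Their bounds hold for arbitrary algorithms and retain the order $k^{-1/2}$. PAC-Bayesian bounds with a learned prior [1, 17] likewise count only the examples that were not used to learn the prior.

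The closest earlier methods reuse training examples by estimating differences of losses. Mhammedi, Grünwald and Guedj [15] subtract the losses of auxiliary predictors trained on parts of the sample. Recursive PAC-Bayes [20] bounds a sequence of such differences. The cram method of Jia, Imai and Li [10] telescopes along the training run and obtains a central limit theorem under a stability condition. These methods gain when predictors trained on much smaller samples resemble the final one. Theorem 1 needs no such resemblance, and applies to an algorithm that is useless with fewer than $m$ examples. We do use one estimate of a difference, in the style of [15].

Stability gives guarantees of order $m^{-1/2}$, both in finite samples [4] and asymptotically for cross-validation [2]. There stability is a hypothesis on which validity depends. Soloff, Barber and Willett [18] prove that bagging makes any bounded algorithm stable on average. Lemma 2 below is a version of their argument. Average stability does not by itself supply the exponential inequality (3).

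Averaging is known to beat selection in oracle inequalities for curved losses [11]. Such inequalities compare a predictor with the unknown loss of a competitor, and do not report a number that bounds its loss. Lemma 3 adapts the localized analysis of $Q$-aggregation by Mourtada, Vaškevičius and Zhivotovskiy [16], which builds on [5, 13]. They show that one can compete with a Gibbs distribution defined by the true losses. We use that fact in a different role: in our experiment this Gibbs distribution is the exact posterior on the location of the hidden training set.

The accounting in the statistic $U$ resembles bits-back coding [8]. The lower bounds use sparse normal mixtures at the detection boundary studied by Ingster [9] and by Donoho and Jin [6]. To our knowledge, the hiding construction and lemma 4 are new.

## 4 Proof of Theorem 1

Write $Df=E_{x\sim D}f(x)$ and $\|f\|^2=D(f^2)$. Set

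$$\kappa=\frac\eta4,\quad\gamma=\frac\eta{128},\quad\alpha=\frac\eta{512},\quad j=\lfloor k/5\rfloor,\quad n=m+j,\quad N=n+j,$$

$$\lambda=\frac{\theta}{j-\theta},\qquad\beta=\lambda j=(1+\lambda)\theta.$$

The hypothesis on $\theta$ implies $k\ge C$, and hence

$$\frac{6}{\alpha j}\le\frac{C}{\eta k},\qquad\lambda\le\frac{2\theta}{j}\le\alpha. \tag{6}$$

Divide the sample into a *base* $Z$ of $n$ examples, a *reserve* of $2j$ examples, and two *check sets* of $j$ examples each. Let $\hat D_1$ and $\hat D_2$ denote averages over the check sets. Until the end of the section we treat the reserve as infinite.

The first lemma quantifies the gain from averaging.

**Lemma 1** *Suppose $l_\eta(Q_a,\cdot)\le u_a$ for finitely many functions $u_a$ with values in $[0,1]$. For any weights $q$, the function $v=E_qu_a-\kappa\operatorname{Var}_qu_a$ has values in $[0,1]$ and satisfies $l_\eta(\sum_aq_aQ_a,\cdot)\le v$.*

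**Proof:** The range follows from $\operatorname{Var}_qu_a\le E_qu_a$. The mix loss of the mixture is at most $-\eta^{-1}\ln E_qe^{-\eta u_a}$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$,

$$E_qe^{-\eta(u_a-E_qu_a)}\ge1+\tfrac13\eta^2\operatorname{Var}_qu_a.$$

Now use $\ln(1+w)\ge3w/4$ for $0\le w\le1/2$. □

For $Z\in\mathcal X^n$, let $Q_Z$ be the distribution of the output of $A$ on a uniformly random ordered selection of $m$ entries of $Z$. Define

$$u_Z(x)=E_{c\sim Q_Z}l(c,x)-\kappa\operatorname{Var}_{c\sim Q_Z}l(c,x),\qquad V=E_{Z,x}\operatorname{Var}_{c\sim Q_Z}l(c,x).$$

The function $u_Z$ is symmetric in the entries of $Z$. By lemma 1 it lies in $[0,1]$ and dominates $l_\eta(Q_Z,\cdot)$. Also

$$E\,Du_Z=R-\kappa V. \tag{7}$$

**Lemma 2** *Let $Z'$ be $Z$ with its last entry replaced by an independent instance, and let $\sigma_u^2=E\operatorname{Var}_Du_Z$. Then*

$$E\|u_Z-u_{Z'}\|^2\le\frac{8V}{j},\qquad\sigma_u\le\sigma+\frac{\kappa\sqrt V}{2}.$$

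**Proof:** Fix $Z$ and $x$. Let $f$ be either $l(c,x)$ or $l(c,x)^2$, viewed as a function of the random selection. Let $\bar f_Z$ be its mean, and $f_i$ its mean given that position $i$ is omitted.

Each position is omitted with probability $p=j/n$. The covariance matrix of the omission indicators has largest eigenvalue $p(1-p)n/(n-1)\le p$. The covariance of $f$ with the $i$th indicator is $p(f_i-\bar f_Z)$. Cauchy-Schwarz therefore gives $\sum_ip^2(f_i-\bar f_Z)^2\le p\operatorname{Var}f$. By exchangeability,

$$E(f_n-\bar f_Z)^2\le E\operatorname{Var}f/j.$$

Given $x$ and the first $n-1$ entries, $f_n$ is fixed while $\bar f_Z$ and $\bar f_{Z'}$ are i.i.d. Hence $E(\bar f_Z-\bar f_{Z'})^2\le2E\operatorname{Var}f/j$.

Now $u_Z=\bar l+\kappa\bar l^{\,2}-\kappa\overline{l^2}$ and $\operatorname{Var}(l^2)\le4\operatorname{Var}l$. So the root mean square of $u_Z-u_{Z'}$ is at most $(1+4\kappa)\sqrt{2V/j}\le\sqrt{8V/j}$.

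For the second claim, apply the triangle inequality to the two terms defining $u_Z$. Convexity gives $E\operatorname{Var}_D\bar l\le\sigma^2$. The term $\operatorname{Var}_{Q_Z}l$ is at most $1/4$, so its mean square is at most $V/4$. □

The central construction is the following *experiment $(t,r)$*, where $0<t\le\lambda$ and $1\le r\le j$.

1. **Plant.** Scan the reserve, accepting each $x$ with probability $(1+tu_Z(x))/(1+t)$, until $r$ points are accepted.
2. **Hide.** Shuffle these points uniformly with the base, obtaining $T\in\mathcal X^{n+r}$. Let $I^\circ$ be the set of positions occupied by the base.
3. **Recover.** For each set $I$ of $n$ positions write $u_I=u_{T_I}$, and put
$$q_0(I)\propto\prod_{i\notin I}\bigl(1+tu_I(T_i)\bigr).$$
Let $q$ be the distribution on these sets that minimizes
$$\hat D_1\bigl[E_qu_I-2\gamma\operatorname{Var}_qu_I\bigr]+\frac{7}{8tr}\mathrm{KL}(q\|q_0).$$
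Return $q$ and $v=E_qu_I-\kappa\operatorname{Var}_qu_I$.

The objective in step 3 is strictly convex and its minimizer has full support. Thus $q$ and $v$ are measurable functions of $t$, $T$ and the first check set, and $v$ is unchanged by permuting $T$. Stationarity says that

$$\hat D_1\bigl[u_I-2\gamma E_{I'\sim q}(u_I-u_{I'})^2\bigr]+\frac7{8tr}\ln\frac{q(I)}{q_0(I)}\quad\text{does not depend on }I. \tag{8}$$

Given $Z$, the planted points are i.i.d. Their density with respect to $D$ is

$$p_Z(x)=\frac{1+tu_Z(x)}{1+tDu_Z}.$$

Put $\varphi_t(y)=t^{-1}\ln(1+ty)$. By Bayes' rule, the conditional distribution of $I^\circ$ given $T$ is

$$q^*(I)\propto q_0(I)\,e^{-tr\,\varphi_t(Du_I)}. \tag{9}$$

This Gibbs distribution depends on the unknown true losses. The next lemma says that any failure to recover it is repaid by a decrease in loss.

**Lemma 3** *In experiment $(t,r)$,*

$$\frac\gamma2E\|v-u_Z\|^2+\frac{E\,\mathrm{KL}(q^*\|q)}{tr}\le\frac16\,E\,D(u_Z-v).$$

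**Proof:** Condition on $T$. Then $q^*$ is fixed, and $I^\circ\sim q^*$ is independent of the first check set. Let angle brackets denote an average over $(I,I',J)\sim q\times q\times q^*$. Define

$$\Delta=\langle Du_I-Du_J\rangle,\qquad d_1=\langle\|u_I-u_{I'}\|^2\rangle,\qquad d_2=\langle\|u_I-u_J\|^2\rangle,$$

$$f=u_I-u_J-2\gamma(u_I-u_{I'})^2+2\gamma(u_I-u_J)^2.$$

Then $\langle Df\rangle=\Delta-2\gamma d_1+2\gamma d_2$. Also $|f|\le|u_I-u_J|+4\gamma|u_{I'}-u_J|$, so $\langle\|f\|^2\rangle\le(1+4\gamma)^2d_2\le\frac76d_2$.

Integrating (8) against $q-q^*$ and using (9) gives

$$\langle\hat D_1f\rangle+\frac{7}{8tr}\bigl[\mathrm{KL}(q\|q^*)+\mathrm{KL}(q^*\|q)\bigr]=\frac78\bigl\langle\varphi_t(Du_I)-\varphi_t(Du_J)\bigr\rangle. \tag{10}$$

Expand $\varphi_t$ around $y^*=\langle Du_J\rangle$. We have $-\lambda\le\varphi_t''\le0$ on $[0,1]$ and $\operatorname{Var}_{q^*}Du_J\le d_2$. So the right side of (10) is at most $(1-c_0)\Delta+\lambda d_2/2$, where

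$$c_0=1-\tfrac78\varphi_t'(y^*)\in[\tfrac18,\tfrac17].$$

The number $c_0$ does not depend on the check set.

For a fixed triple $(I,I',J)$ and $\nu=3\lambda$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives

$$E\exp\bigl(\nu j(Df-\hat D_1f)-\nu^2j\|f\|^2\bigr)\le1.$$

Apply the change of measure inequality $E_\rho g\le\mathrm{KL}(\rho\|\pi)+\ln E_\pi e^g$ with $\rho=q\times q\times q^*$ and $\pi=q^*\times q^*\times q^*$. Taking expectations and using Jensen's inequality yields

$$E\langle Df-\hat D_1f\rangle\le E\left[\frac72\lambda d_2+\frac{2\,\mathrm{KL}(q\|q^*)}{3\lambda j}\right].$$

Since $tr\le\lambda j$, this divergence is absorbed by the corresponding term of (10). Therefore

$$E\left[c_0\Delta-2\gamma d_1+(2\gamma-4\lambda)d_2+\frac{7}{8tr}\mathrm{KL}(q^*\|q)\right]\le0.$$

We have $4\lambda\le\gamma$ and $2\gamma\le c_0\kappa/2$. Moreover $\langle Du_J\rangle-Dv=\kappa d_1/2-\Delta$. It follows that

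$$E\left[\gamma d_2+\frac7{8tr}\mathrm{KL}(q^*\|q)\right]\le c_0\,E\,D(u_Z-v).$$

In particular the right side is nonnegative. Finally,

$$(v-u_J)^2\le2(E_qu_I-u_J)^2+2\operatorname{Var}_qu_I=2E_{I\sim q}(u_I-u_J)^2,$$

so $E\|v-u_Z\|^2\le2Ed_2$. Since $\frac87c_0\le\frac16$, averaging over $T$ proves the lemma. □

We next show that the planted points are hard to detect. Let $\Lambda_t$ be the density of $T$ in experiment $(t,j)$ with respect to $D^N$, and put

$$\mathcal K(t)=\int\Lambda_t\ln\Lambda_t\,dD^N.$$

Let $W(t)$ be the value of $E\|v-u_Z\|^2$ in experiment $(t,j-1)$. Let $\overline W$ be its average over $t\in(0,\lambda]$.

**Lemma 4**

$$\frac{\mathcal K(\lambda)}{\beta}\le\frac{\beta\sigma_u^2}{2N}\left(1+\frac{2\lambda}{\alpha}\right)+\gamma\overline W+80\lambda V+\frac{2}{\alpha j}.$$

**Proof:** All densities here are smooth in $t$ and bounded away from zero and infinity. So we may differentiate under the integral, and $\mathcal K(0)=0$.

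Fix $t$. Let $Z\sim D^n$, let $Y$ consist of $j-1$ points planted for $Z$, and let $x\sim D$ be independent. Let $T'$ be the shuffle of $(Z,Y)$. For a function $u$ with values in $[0,1]$ put

$$F(u)=\frac{u-Du}{(1+tDu)^2}.$$

Then $DF(u)=0$, $|F(u)|\le1$, and $\partial_tp_Z=F(u_Z)$. Since $\|u-Du\|\le1/2$, we also have $\|F(u)-F(u')\|\le(1+t)\|u-u'\|$.

The function $\Lambda_t$ is symmetric. Differentiating the $j$ planted factors in turn therefore gives

$$\mathcal K'(t)=j\,E\bigl[F(u_Z)(x)\ln\Lambda_t(T',x)\bigr].$$

Let $\tilde\Lambda$ be the density of $T'$, and put $\zeta=\Lambda_t(T',x)/\tilde\Lambda(T')$. Because $DF(u_Z)=0$, we may replace $\Lambda_t$ by $\zeta$ in the last display. Also $E\zeta=1$, so $E\ln\zeta\le0$. Writing $a=1-\alpha F(u_Z)(x)$, we obtain

$$\frac\alpha j\mathcal K'(t)\le-E[a\ln\zeta]. \tag{11}$$

To bound $\zeta$ from below, we consider the two roles that $x$ can have played in $T$. Write $p_Z=(1+g_Z)/2$, where

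$$g_Z=1+\frac{2t(u_Z-Du_Z)}{1+tDu_Z}\ge\frac12.$$

As with $F$, we have $\|g_Z-g_{Z'}\|^2\le5t^2\|u_Z-u_{Z'}\|^2$. Generate each planted point by a fair coin, either as a *plain* point from $D$ or as a *tilted* point from $g_ZD$. Let $G$ be the number of plain points of $Y$. Let $Z'$ be $Z$ with its last entry $z_n$ replaced by $x$, and define

$$M=\frac{j}{2(G+1)}\prod_{\text{tilted }y\in Y}\frac{g_{Z'}(y)}{g_Z(y)},\qquad\xi=\frac{j\,p_Z(x)+nM}{N}.$$

For every $\Psi\ge0$ that is symmetric in its first $N-1$ arguments, we claim that

$$E[\xi\,\Psi(T',x)]\le\int\Lambda_t\Psi\,dD^N. \tag{12}$$

Indeed, with probability $j/N$ the last entry of $T$ is planted. This case contributes exactly the first term of $\xi$. With probability $n/N$ the last entry belongs to the base, which we then write as $Z'$. In this case discard the outcomes with no plain point. In the remaining outcomes, call one plain point $z_n$ and call the other $j-1$ planted points $Y$. The probabilities of the plain counts in the two descriptions have ratio

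$$\frac{\binom j{G+1}2^{-j}}{\binom{j-1}G2^{1-j}}=\frac{j}{2(G+1)}.$$

The tilted points have density $g_{Z'}$ in place of $g_Z$. So these outcomes contribute exactly the second term of $\xi$, which proves (12).

Let $v$ be recovered from $T'$ as in experiment $(t,j-1)$, and put $\bar a=1-\alpha F(v)(x)$. Both $a$ and $\bar a$ lie in $[1/2,2]$ and have mean one over $x$. Condition on the check set and apply (12) with $\Psi=\bar a/\zeta$. This gives $E[\xi\bar a/\zeta]\le1$. The inequality $\ln y\le y-1$ then gives

$$E\left[a\ln\frac{\xi\bar a}{\zeta a}\right]\le E\left[\frac{\xi\bar a}{\zeta}\right]-Ea\le0.$$

Since KL-divergence is at most $\chi^2$-divergence,

$$-E[a\ln\zeta]\le E\left[a\ln\frac a{\bar a}\right]-E[a\ln\xi]\le4\alpha^2W(t)-E[a\ln\xi]. \tag{13}$$

It remains to bound the last term. Put

$$\omega=\frac{j\,p_Z(x)+n}{N}=1+\epsilon\,(u_Z(x)-Du_Z),\qquad\epsilon=\frac{tj}{N(1+tDu_Z)}\le\frac{tj}{N}\le\lambda.$$

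Concavity of the logarithm gives $\ln\xi\ge\ln\omega+\frac{n}{N\omega}\ln M$. The weight $n/(N\omega)$ lies in $[0,1]$ and depends only on $(Z,x)$. Since $EG=(j-1)/2$,

$$E[-\ln M\mid Z,x]\le\ln\frac{j+1}{j}+\frac{j-1}{2}\mathrm{KL}(g_ZD\,\|\,g_{Z'}D)\le\frac1j+5t^2j\|u_Z-u_{Z'}\|^2.$$

The inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ gives

$$E[-a\ln\omega\mid Z]\le(\alpha\epsilon+2\epsilon^2)\operatorname{Var}_Du_Z.$$

Using $a\le2$ and lemma 2, we conclude that

$$-E[a\ln\xi]\le(\alpha+2\lambda)\frac{tj}{N}\sigma_u^2+\frac2j+80\lambda^2V.$$

Combine this with (11) and (13), integrate over $t$, and divide by $\beta=\lambda j$. The lemma follows from $4\alpha=\gamma$ and $\lambda\le\alpha$. □

**The procedure.** Run experiment $(\lambda,j)$, obtaining $T$, $I^\circ$, $q$ and a function $v_1$. Draw $t$ uniformly from $(0,\lambda]$ and run experiment $(t,j-1)$, obtaining $v_2$. The two runs use the same base, reserve and first check set.

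Each run defines a mixture $\sum_Iq(I)Q_{T_I}$. Let $Q$ be the equal mixture of these two. By lemma 1 and convexity,

$$l_\eta(Q)\le Du_Z+Dy,\qquad\text{where }y=\frac{v_1+v_2}{2}-u_Z. \tag{14}$$

Extend $\varphi_\lambda$ from $[0,1]$ to a continuous function $\varphi$ on $\mathbb R$ with slope one outside $[0,1]$. From the first run compute

$$H=\ln\frac{\prod_{i\notin I^\circ}\bigl(1+\lambda u_Z(T_i)\bigr)}{\binom Nj\,q(I^\circ)}.$$

The procedure returns $Q$ and

$$U=\hat u+\hat y+\frac4j,\qquad\text{where }\hat u=\varphi^{-1}(H/\beta)\ \text{ and }\ \hat y=\hat D_2(y+\lambda y^2).$$

If either run exhausts the reserve, it instead returns $Q_Z$ and $U=1+4/j$.

By (8), $|\ln(q/q_0)|\le2\beta$. Replacing $q$ by $q_0$ in $H$ gives the logarithm of an average of numbers in $[1,e^\beta]$. Thus $H/\beta\in[-2,3]$, and so $U\in[-3,7]$.

**Proof of (3) and (4).** Put $s=H/\beta-\varphi(Du_Z)$. The joint density of $(T,I^\circ)$ is

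$$\Lambda_\lambda(T)\,q^*(I^\circ)=\binom Nj^{-1}\prod_{i\notin I^\circ}p_Z(T_i).$$

Consequently

$$\beta s=\ln\frac{\Lambda_\lambda(T)\,q^*(I^\circ)}{q(I^\circ)}.$$

Because $q$ is computed without knowledge of $I^\circ$, we obtain the two identities

$$Ee^{-\beta s}=1,\qquad\beta\,Es=\mathcal K(\lambda)+E\,\mathrm{KL}(q^*\|q). \tag{15}$$

The slope of $\varphi^{-1}$ lies in $[1,1+\lambda]$. So $\hat u-Du_Z$ lies between $s$ and $(1+\lambda)s$, and

$$e^{\theta(Du_Z-\hat u)}\le\max\bigl\{e^{-\beta s},\,(e^{-\beta s})^{1/(1+\lambda)}\bigr\}\le e^{-\beta s}+\lambda.$$

Next condition on everything except the second check set. We have $\theta/j\le\lambda$, and $e^{-z-z^2}\le1-z$ for $|z|\le1/2$. Therefore

$$Ee^{\theta(Dy-\hat y)}\le e^{\theta Dy}(1-\theta Dy/j)^j\le1.$$

Together with (14) and (15), this shows that $Ee^{\theta(l_\eta(Q)-\hat u-\hat y)}\le1+\lambda$ when the reserve is infinite.

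Given $Z$, reserve points are rejected independently, each with probability at most $\lambda$. By Chebyshev's inequality, a run needs more than $2j$ points with probability at most $8\lambda/j$. So the actual procedure differs from the one with an infinite reserve with probability at most $16\lambda/j\le\lambda$. Hence

$$Ee^{\theta(l_\eta(Q)-U)}\le(1+2\lambda)e^{-4\theta/j}\le1.$$

This proves (3).

For (4), first take the reserve to be infinite. We have $\hat u-Du_Z\le s+\lambda s_+=(1+\lambda)s+\lambda s_-$, and (15) gives $Es_-\le1/\beta$. Let $\Gamma_i=E\,D(u_Z-v_i)$. By (7) and (15),

$$\begin{aligned}E(\hat u+\hat y)\le{}&R-\kappa V+\frac1j+(1+\lambda)\frac{\mathcal K(\lambda)+E\,\mathrm{KL}(q^*\|q)}{\beta}\\&+\frac\lambda2\bigl(E\|v_1-u_Z\|^2+\overline W\bigr)-\frac{\Gamma_1+\Gamma_2}{2}.\end{aligned}$$

Substitute lemma 4. Lemma 3, applied to the two runs, gives

$$(1+\lambda)\frac{E\,\mathrm{KL}(q^*\|q)}{\beta}+\frac\lambda2E\|v_1-u_Z\|^2\le\frac{\Gamma_1}{2},\qquad\left((1+\lambda)\gamma+\frac\lambda2\right)\overline W\le\frac{3\gamma}{2}\overline W\le\frac{\Gamma_2}{2}.$$

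So the recovery costs are cancelled by $\Gamma_1$ and $\Gamma_2$.

By lemma 2, $\sigma_u^2\le(1+\lambda)\sigma^2+\kappa^2V/(2\lambda)$. Also $\beta/N\le\lambda$ and $(1+\lambda)(1+2\lambda/\alpha)\le4$. The positive terms in $V$ therefore total at most $(81\lambda+\kappa^2)V\le\kappa V$, and they too are cancelled. What remains is

$$E(\hat u+\hat y)\le R+\frac{\theta\sigma^2}{2m}(1+\lambda)^3\left(1+\frac{2\lambda}\alpha\right)+\frac{2(1+\lambda)}{\alpha j}+\frac1j.$$

Since $\hat u+\hat y\ge-3$, the finite reserve adds at most $4\cdot16\lambda/j\le1/j$. Finally $(1+\lambda)^3(1+2\lambda/\alpha)\le1+3\lambda/\alpha$. Thus

$$EU\le R+\frac{\theta\sigma^2}{2m}\left(1+\frac{6\theta}{\alpha j}\right)+\frac3{\alpha j},$$

and (4) follows from (6). □

## 5 Proof of Theorem 2

Average (3) over the prior and apply Markov's inequality. This gives

$$\forall^\delta\qquad\sum_iP_i\,e^{\theta(l_\eta(Q_i)-U_i)}\le\frac1\delta.$$

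On this event the change of measure inequality yields $E_{i\sim\rho}\,l_\eta(Q_i)\le B(\rho)$ for all $\rho$. Convexity of $l_\eta$ gives the first claim. The Gibbs distribution is optimal because $B(\rho)-B(\rho^*)=\mathrm{KL}(\rho\|\rho^*)/\theta$.

For a fixed $\rho$ as in the theorem, (4) gives

$$EB(\rho^*)\le EB(\rho)\le E_{i\sim\rho}R_i+\frac{\theta\sigma_0^2}{2m}+\frac{K+L}{\theta}+\frac{C}{\eta k}\left(\frac{\theta^2\sigma_0^2}{2m}+1\right).$$

Put $w=\sqrt{2\sigma_0^2(K+L)/m}$. The choice of $\theta$ ensures that

$$\frac{\theta\sigma_0^2}{2m}\le\frac w2,\qquad\frac{K+L}\theta\le\frac w2+\frac{C(K+L)}{\eta k},\qquad\frac{\theta^2\sigma_0^2}{2m}\le K+L.$$

Since $K+L\ge1$, inequality (5) follows. □

## 6 Proof of Theorem 3

We construct a problem in which an algorithm learns something, yet the sample cannot rule out that the labels are pure noise. The notation of this section is independent of section 4. Let $\phi$ be the standard normal density, and put

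$$\Delta=k^{-1/2},\quad\mu=\Delta\sqrt m\ge1,\quad\tau=\tfrac32\mu,\quad p=e^{-\mu^2},\quad N=\lceil\mu/\phi(\tau)\rceil.$$

Let $r$ be the largest odd integer not exceeding $L/800$. For small $\delta_0$ we have $L/1600\le r\le k$.

There are $r$ blocks of $N$ coordinates, and each coordinate $i$ has a bit $b_i$. An example is a pair $(x,y)$ with $y$ uniform on $\{-1,1\}$ and $x=yw$. The coordinates $w_i$ are independent normal variables, independent of $y$, with mean $\Delta b_i$ and variance one.

Under $P_0$ all bits are zero. Under $P_1$ the bits are first drawn independently, each equal to one with probability $p$. Let $\Lambda_i$ be the likelihood ratio of $b_i=1$ against $b_i=0$ on all $m+k$ examples. The likelihood ratio of $P_1$ against $P_0$ on the sample, and the posterior probability that $b_i=1$, are

$$\Lambda=\prod_i(1-p+p\Lambda_i),\qquad\pi_i=\frac{p\Lambda_i}{1-p+p\Lambda_i}.$$

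Put $\Sigma=\sum_i\pi_i^2$.

**Lemma 5** *We have $E_0\Lambda^{5/4}\le e^{96r}$ and $E_1\Sigma^2\le(91r)^2$.*

**Proof:** Let $G_i$ be $m^{-1/2}$ times the sum of $w_i$ over the first $m$ examples. Then $p\Lambda_i=e^{\mu(G_i-\tau)}\Lambda_i'$, where $\Lambda'_i$ comes from the last $k$ examples and satisfies $E_0(\Lambda_i')^2=e$.

Let $\psi(z)=\min\{z^2,z^{5/4}\}$. Since $\phi(\tau+v)\le\phi(\tau)e^{-\tau v}$,

$$E_0\psi(e^{\mu(G_i-\tau)})\le\phi(\tau)\left(\int_{-\infty}^0e^{\mu v/2}dv+\int_0^\infty e^{-\mu v/4}dv\right)=\frac{6\phi(\tau)}{\mu}\le\frac{12}N.$$

The inequality $\psi(zz')\le\psi(z)(1+z'^2)$ now gives $E_0\psi(p\Lambda_i)\le45/N$. Also $Np^2\le2\sqrt{2\pi}\,\mu e^{-7\mu^2/8}\le3$.

For $z\ge-1$ we have $(1+z)^{5/4}\le1+\frac54z+2\psi(|z|)$. For $z\le1$ this follows from $(1+z)^{1/4}\le1+z/4$. For $z\ge1$ it follows from $(1+z)^{5/4}\le2^{1/4}(1+z^{5/4})$.

Apply this to $z=p(\Lambda_i-1)$, which has mean zero and satisfies $\psi(|z|)\le p^2+\psi(p\Lambda_i)$. Each of the $rN$ independent factors of $\Lambda^{5/4}$ then has mean at most $1+96/N$. This proves the first claim.

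For the second claim, $p\le1/2$ gives

$$E_1\pi_i^2=E_0\frac{(p\Lambda_i)^2}{1-p+p\Lambda_i}\le2E_0\psi(p\Lambda_i)\le\frac{90}N.$$

The $\pi_i^2$ are independent and lie in $[0,1]$. Hence $E_1\Sigma^2\le(90r)^2+90r$. □

Consider the following algorithm. In each block it chooses the coordinate $i$ with the largest $G_i$. It returns the majority vote $h_A$ of the $r$ classifiers $\operatorname{sign}(x_i)$ so chosen.

**Lemma 6** *On a fresh example, the correlation $a=E_1[y\,h_A(x)]$ is at least $\frac1{36}\sqrt{r/k}$.*

**Proof:** The standard lower bound on the normal tail gives

$$P_1(G_i>\tau)\ge P_0(G_i>\tau)\ge\frac{\phi(\tau)}{2\tau}\ge\frac1{3N}.$$

So the maximum in a block exceeds $\tau$ with probability at least $1-e^{-1/3}>1/4$. When it does, the chosen bit equals one with conditional probability at least $1/2$ given the first $m$ examples.

The sign of a normal variable with mean $\Delta\le1$ and variance one has mean in $[2\Delta/3,\Delta]$. It follows that the $r$ votes, each multiplied by $y$, are i.i.d. signs with a mean $z\in[\Delta/12,\Delta]$.

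The mean of their majority vanishes at $z=0$. Whenever $rz^2\le1$, its derivative in $z$ is

$$r\binom{r-1}{(r-1)/2}2^{1-r}(1-z^2)^{(r-1)/2}\ge\frac{r}{\sqrt{2r}}\cdot\frac12\ge\frac{\sqrt r}3.$$

Since $r\Delta^2\le1$, the lemma follows. □

We also need a limit on what any predictor can achieve. Under $P_1$, given the sample, a fresh $w$ has independent coordinates. Their density ratios to the standard normal are $1+\pi_i(e^{\Delta w_i-\Delta^2/2}-1)$. Bounding KL-divergence by $\chi^2$-divergence in each coordinate, the divergence of $w$ from the standard normal is at most $(e^{\Delta^2}-1)\Sigma\le2\Sigma/k$.

This also bounds the mutual information between $x$ and $y$ given the sample. Let $g(x)$ be the conditional mean of $y$ given $x$ and the sample. Pinsker's inequality yields

$$E_1[g(x)^2\mid\text{sample}]\le4\Sigma/k. \tag{16}$$

For part (a), take any certifying method and let $\mathcal E$ be the event $B<1/2$. Under $P_0$ every classifier has error $1/2$, so $P_0(\mathcal E)\le\delta$. Hölder's inequality and lemma 5 give

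$$P_1(\mathcal E)\le e^{77r}\delta^{1/5}\le\delta^{1/10}.$$

By (16), the conditional expected error of the output is at least $1/2-\sqrt{\Sigma/k}$. We bound $\max\{B,l(h)\}$ below by $l(h)$ on $\mathcal E$ and by $1/2$ elsewhere. Cauchy-Schwarz then gives

$$E_1\max\{B,l(h)\}\ge\frac12-\delta^{1/20}\sqrt{91r/k}.$$

The algorithm has $E_1R=1/2-a/2$. By lemma 6, for small $\delta_0$ the average overhead is at least a constant times $\sqrt{L/k}$. Some choice of the bits attains at least this average.

Under the square loss $(h(x)-y)^2/4$, a binary classifier incurs exactly its 0-1 loss. This gives the second statement of (a).

For part (b), use this square loss and the algorithm that predicts $a\,h_A(x)$. It has $E_1R=(1-a^2)/4$. Under $P_0$ every predictor has loss at least $1/4$. Under $P_1$, by (16), every predictor has conditional expected loss at least $1/4-\Sigma/k$. The same argument with the event $B<1/4$ shows that the average overhead is at least

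$$\frac{a^2}4-\delta^{1/20}\,\frac{91r}k.$$

For small $\delta_0$ this is at least a constant times $L/k$. □

Finally, we check the leading constant in (4). Take a single concept with 0-1 loss and error $1/2$ under $D$, so that $\sigma^2=1/4$. Apply (3) to a distribution under which the error is $1/2+\epsilon$, and change measure. This gives

$$\theta\left(\tfrac12+\epsilon-E_DU\right)\le-\frac{m+k}{2}\ln(1-4\epsilon^2).$$

Choose $\epsilon=\theta/(4(m+k))$. When $k$ and $\theta$ are $o(m)$, every statistic that satisfies (3) for all distributions has $E_DU-R\ge(1-o(1))\,\theta\sigma^2/(2m)$.

## 7 Conclusion

For bounded exp-concave losses, the expected performance of any learning algorithm can be turned into a guarantee, computed from the sample, for an average of its outputs. The leading term is the one that an independent test set as large as the training set would give. The examples withheld from training enter only through a remainder of order $1/k$, and a prior over algorithms costs the usual KL-divergence. Stochastic model selection is limited to order $k^{-1/2}$ in the worst case.

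The procedure enumerates exponentially many subsamples, and its constants are large. The size of the guarantee is controlled in expectation only. It remains open whether the same bound can be obtained with polynomially many calls to the learning algorithm.

## References

[1] A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. In *NIPS*, 2006.

[2] P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. In *NeurIPS*, 2020.

[3] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[5] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[6] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994, 2004.

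[7] A. Foong, W. Bruinsma, D. Burt, and R. Turner. How tight can PAC-Bayes be in the small data regime? In *NeurIPS*, 2021.

[8] G. Hinton and D. van Camp. Keeping neural networks simple by minimizing the description length of the weights. In *COLT*, 1993.

[9] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

[10] Z. Jia, K. Imai, and M. L. Li. Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

[11] A. Juditsky, P. Rigollet, and A. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 36:2183–2206, 2008.

[12] J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 6:273–306, 2005.

[13] G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 42:211–224, 2014.

[14] D. McAllester. PAC-Bayesian stochastic model selection. *Machine Learning*, 51:5–21, 2003.

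[15] Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In *NeurIPS*, 2019.

[16] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Local risk bounds for statistical aggregation. In *COLT*, 2023. arXiv:2306.17151.

[17] M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári. Tighter risk certificates for neural networks. *JMLR*, 22, 2021.

[18] J. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR*, 25, 2024.

[19] V. Vovk. Aggregating strategies. In *COLT*, 1990.

[20] Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. In *NeurIPS*, 2024.
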